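# Level set estimation from projection measurements: How much better than testing pixels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level set estimation from projections differs from compressed sensing in that the structural assumption concerns only the set on which a signal exceeds a threshold. The signal values are otherwise free. This paper asks whether projections are then more informative than one-bit tests of individual pixels. We show that, for every family of sets, $K$ nonadaptive projections with excess risk $\varepsilon$ can be replaced by $O(K\log^3(1/\varepsilon))$ nonadaptive pixel tests that misclassify a fraction $O(\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon))$ of the pixels. The projections may be arbitrary, random and noiseless, and the constants are absolute. A construction from discrete tomography shows that this inflation of the risk is sharp. We also determine its order for every larger number of tests. The inflation disappears for unweighted losses, while for adaptive projections no such comparison holds.

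## 1. Introduction

Many imaging tasks require only the region in which a signal $f$ exceeds a level $\gamma$. Krishnamurthy, Bajwa and Willett [8] proposed estimating this region directly from projections $y=Af+n$, without reconstructing $f$. Their model does not require $f$ to be sparse or smooth. In its basic case, the box-counting class with $\kappa=1$, it restricts only the range of $f$ and the boundary of the level set.

This raises the question of what the projections contribute. If $f$ takes two known values, one generic noiseless projection identifies its level set. If $f$ is sparse, a few projections can do the work of nearly all the pixels. When only the level set is structured, however, every projection also collects the unknown amplitudes. Is there any family of level sets for which well-designed projections substantially outperform a sensor that merely reports whether selected pixels exceed $\gamma$?

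### 1.1 Problem formulation

Since $A$ is known, we can subtract the threshold and rescale. We therefore take $\gamma=0$ and $f\in[-1,1]^N$. The level set is $S(f)=\{i:f_i>0\}$. For a nonempty family $\mathcal S$ of subsets of $[N]=\{1,\dots,N\}$, let
$$\mathcal F(\mathcal S)=\{f\in[-1,1]^N:\ S(f)\in\mathcal S\}.$$
We use the excess risk of [8, 17] and its unweighted counterpart,
$$\mathcal E(S,f)=\frac1N\sum_{i\in S\triangle S(f)}|f_i|,\qquad d_N(S,S')=\frac{|S\triangle S'|}{N}.$$
Two kinds of scheme will be compared. Both may depend on $\mathcal S$, and their randomness is independent of the signal.

- A *projection scheme* draws a matrix $A\in\mathbb R^{K\times N}$ and a decoder $\psi$, and outputs the set $\psi(Af)$. Only joint measurability is assumed. Its optimal risk is
$$L(K)=\inf_{(A,\psi)}\ \sup_{f\in\mathcal F(\mathcal S)}\mathbb E\,\mathcal E(\psi(Af),f).$$
- A *pixel scheme* draws a set $D$ of at most $m$ pixels and a decoder $\varphi$, and learns which pixels of $D$ are in the level set. Its optimal risk is
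$$Q(m)=\min_{(D,\varphi)}\ \max_{S\in\mathcal S}\mathbb E\,d_N(\varphi(S\cap D),S).$$

A pixel test can be computed from one projection, and $\mathcal E(S,f)\le d_N(S,S(f))$. Hence $L(K)\le Q(K)$. Our subject is the reverse inequality.

A decoder can add noise to its own input, so our limitations on projections also apply to noisy projections. The pixel tests are exact. The comparison thus concerns numbers of measurements and not signal-to-noise ratios.

Logarithms are natural, $c$ and $C$ denote positive absolute constants unless stated otherwise, and
$$\ell=\log(e/\varepsilon).$$
We identify a set $S$ with the vector $s\in\{\pm1\}^N$ that equals $+1$ on $S$. The entrywise product is $s\circ u$. The $i$th column of $A$ is $A^{(i)}$, and $A_B$ consists of the columns indexed by $B$.

## 2. Our contribution and relation with previous work

We bound $Q$ in terms of $L$ for all families, with no dependence on $N$ (Theorem 1), and prove that the bound is sharp (Theorem 2). Theorems 3 and 4 give stronger comparisons for fixed matrices and for unweighted losses. To our knowledge, the comparison for general families has not been studied before.

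### 2.1 Previous work on level set estimation

Willett and Nowak [17] obtained near-minimax rates over box-counting classes from direct observations. The estimator of [8] extends theirs to projections, with an upper bound involving the spectral norm and coherence of $A$. Lower bounds are left open there. Soni and Haupt [16] report smaller empirical risks using constrained total variation. These works study particular estimators. Our results cover every matrix, decoder and family of sets.

### 2.2 Relationship with previous work on sampling and sketching

Function values are nearly as powerful as general linear measurements for many problems of approximation in $L_2$; see [5] and the survey [7]. Those results concern recovery of the signal. They give nothing here, since $\mathcal F(\mathcal S)$ contains an open $N$-dimensional cube of side one even when $\mathcal S$ has a single member.

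Zhang [19] shows that sign rank is the least dimension of an affine statistic permitting some positive prediction advantage on a symmetric concept class. That result concerns weak prediction, whereas we require small risk. Theorem 4 is a real, nonadaptive relative of lifting theorems for parity queries [3].

Our proofs use several known ideas.

- Bounding the information in a sketch by a Gaussian channel is standard in sparse recovery [14]. Noise matched to a covariance matrix is used to bound information in [18].
- Revealing coordinates until the rest carry little information is the pinning argument of [11, 15].
- Lemma 1 uses the isolation argument of [12].
- Theorem 3 uses Lewis weights [10], whose role in sampling is developed in [4, 13].
- The search for slopes in Section 5.3 is a block version of CountSketch [2]; see also [9, §2.2].

A single conversion of information into samples, as in learning by covers [1], costs a factor of about $1/\varepsilon$. The main work in Theorem 1 is to reduce this factor to a polylogarithm.

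## 3. Replacing projection measurements by pixel tests

**Theorem 1 (Comparison for arbitrary families).** *Let $K\ge1$ and $0<\varepsilon<1$, and suppose that $L(K)\le\varepsilon$. Then, for every integer $J\ge1$,*
$$Q\big(1281\,J\,\varepsilon^{-1/J}\,\ell\,K\big)\le 21\,J\varepsilon. \tag{1}$$

The proof is in Section 5.2. Taking $J=\lceil\log(1/\varepsilon)\rceil$ gives
$$Q(3500\,\ell^2K)\le21\,\ell\,\varepsilon. \tag{2}$$

The tests are designed in $J$ stages, all before any data are seen. Suppose that the tests chosen so far predict a group of pixels with error probability $\delta$. We choose amplitudes on this group so that $K$ projections carry only about $K\delta\log(1/\delta)$ further nats of information. Whatever the decoder achieves with so little information can nearly be achieved by a few more tests. On the other pixels we choose widely separated amplitudes, which reduce the projections to $K$ tests. Each stage multiplies $\delta$ by $\varepsilon^{1/J}$, except on pixels whose total error is $O(\varepsilon)$.

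### 3.1 Performance analysis

The accumulation of error over the stages is unavoidable. Define the largest risk that pixel tests can incur with oversampling factor $T$:
$$\Phi(T,\varepsilon)=\sup\{Q(TK):\ N\ge1,\ \mathcal S,\ K\ge1\text{ such that }L(K)\le\varepsilon\}.$$

**Theorem 2 (The largest advantage of projections).** *There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1/2$ and $T\ge C\ell^3$,*
$$c\,\varepsilon\Big(1+\frac{\ell}{\log T}\Big)\ \le\ \Phi(T,\varepsilon)\ \le\ C\,\varepsilon\Big(1+\frac{\ell}{\log T}\Big).$$

The proof is in Section 5.3. For polylogarithmic $T$ in this range, projections can reduce the risk by a factor of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and by no more. Matching their risk to a constant factor on every family requires $T$ to be a power of $1/\varepsilon$.

Theorem 1 also turns lower bounds for pixel tests, which are often elementary, into lower bounds for all measurement operators.

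**Corollary 1 (Projections do not improve exponents).** *Let $a,c_0>0$, and suppose that $Q(m)\ge c_0m^{-a}$ for $1\le m\le m_0$. There are $c_1,c_2>0$, depending only on $a$ and $c_0$, such that*
$$L(K)\ge c_1K^{-a}(\log K)^{-1-2a}\qquad\text{whenever }K\ge2\text{ and }K\log^2K\le c_2m_0.$$

The proof is in Section 5.4. As an illustration, divide a $d$-dimensional image into $k^d$ cubes, with $k$ dyadic. Choose one of the $k$ horizontal layers uniformly. Include everything below it, and include each of its cubes by a fair coin toss. Such sets satisfy the box-counting condition of [8] with a constant depending only on $d$.

If $k^d\ge2m$, at least half the cubes are untested, and each of these is misclassified with probability at least $1/(2k)$. The corollary therefore applies with $a=1/d$ and $m_0$ proportional to $N$. Thresholding $K$ block averages has risk $O(K^{-1/d})$ on this class, so no design improves its exponent.

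## 4. Improved comparisons for fixed matrices and unweighted losses

When the matrix is fixed, the replacement is explicit. One synthesizes the projections from pixel tests and runs the original decoder.

**Theorem 3 (Fixed matrices).** *Let $A\in\mathbb R^{K\times N}$ be fixed and nonzero, and let $0<\varepsilon<1$. Suppose that a possibly randomized decoder satisfies $\mathbb E\,\mathcal E(\psi(Af),f)\le\varepsilon$ for all $f\in\mathcal F(\mathcal S)$. There is a distribution $\pi$ on $[N]$, depending only on $A$, with the following property. Draw $i_1,\dots,i_m$ independently from $\pi$, where $m\ge40K\log(16K^2/\varepsilon)$, and put*
$$\hat y=\frac1{2m}\sum_{k=1}^m\frac{s_{i_k}}{\pi_{i_k}}A^{(i_k)}.$$
*Then $\mathbb E\,d_N(\psi(\hat y),S)\le5\varepsilon$ for every $S\in\mathcal S$.*

The advantage in Theorem 2 also depends on the weights in the excess risk. Without them there is no advantage at all.

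**Theorem 4 (Unweighted losses).** *Let $\lambda(\hat S,S)$ be any real-valued function of two sets. Under the loss $\lambda(\hat S,S(f))$, the minimax risk over $\mathcal F(\mathcal S)$ with $K$ projections equals the minimax risk with $K$ pixel tests.*

These theorems are proved in Sections 5.5 and 5.6.

## 5. Proofs of theorems and corollaries

### 5.1 Two choices of amplitudes

In both lemmas below, the random amplitudes are chosen before the matrix. This is what allows us to treat random designs.

**Lemma 1 (Separated amplitudes).** *For every $N$ and $\eta\in(0,1)$ there is a random vector $u\in(0,1]^N$ with the following property. For every matrix $A$ with $N$ columns there is a set $B=B(A,u)$ of $\operatorname{rank}A$ indices such that, for every $s\in\{\pm1\}^N$, the laws of $A(s\circ u)$ and $A_B(s\circ u)_B$ are within total variation distance $\eta$.*

*Proof.* Choose $R\ge2N$ so large that $t=N/R$ satisfies
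$$R(1-t)^N\ge(1+t)^N,\qquad(1+t)^N\le1+\eta/2.$$
Put $M=2N\log(4R)/\eta$, and let the variables $\log(1/u_i)$ be independent and uniform on $[0,M]$.

The case $A=0$ is trivial. Otherwise, delete dependent rows so that $A$ has full row rank $n$. For $|B|=n$ define
$$W_B(u)=|\det A_B|\prod_{b\in B}u_b.$$
Let $B(A,u)$ be the lexicographically first maximizer. Let $E_B$ consist of those $u\in[2e^{-M},1/2]^N$ for which $W_B(u)>RW_{B'}(u)$ for all $B'\ne B$.

The vector $u$ lies outside this smaller cube with probability at most $N\log(4)/M$. If it lies inside but belongs to no $E_B$, then for some $i$,
$$\max_{B\ni i}W_B(u)\Big/\max_{B\not\ni i}W_B(u)\in[1,R].$$
Given the other coordinates, this ratio is a constant times $u_i$. The event therefore has probability at most $\log(R)/M$ for each $i$. Altogether, $\mathbb P(u\notin\bigcup_BE_B)\le\eta/2$.

Fix $s$ and a nonempty $E_B$. For $j\notin B$ write $A^{(j)}=\sum_{b\in B}c_{bj}A^{(b)}$. On $E_B$, Cramer's rule gives
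$$\frac{|c_{bj}|u_j}{u_b}=\frac{W_{(B\setminus\{b\})\cup\{j\}}(u)}{W_B(u)}<\frac1R.$$
Define $u'_j=u_j$ for $j\notin B$, and
$$u'_b=u_b+s_b\sum_{j\notin B}c_{bj}s_ju_j\qquad(b\in B).$$
Then $A(s\circ u)=A_B(s\circ u')_B$ and $u'_i/u_i\in[1-t,1+t]$. Thus $u'\in[e^{-M},1]^N$, and the choice of $R$ gives $B(A,u')=B$.

The map $u\mapsto u'$ is linear with determinant one. The density $\prod_i(Mu_i)^{-1}$ at $u$ is at most $(1+t)^N$ times its value at $u'$. Hence, for every Borel set $G$,
$$\mathbb P\big(u\in E_B,\ A(s\circ u)\in G\big)\le(1+\eta/2)\,\mathbb P\big(B(A,u)=B,\ A_B(s\circ u)_B\in G\big).$$
Sum over $B$ and add the exceptional probability $\eta/2$. ∎

The second lemma supplies bounded noise, as is needed to preserve a level set exactly. Making a Gaussian small enough to be bounded on all pixels would cost a factor $\log N$. We avoid this by clipping it, hiding the clipping error under a smaller Gaussian, and repeating.

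**Lemma 2 (Bounded masking).** *Let $r$ be a random vector taking finitely many values, with $\mathbb Er_i^2\le\delta$ for all $i$, where $0<\delta\le1$. There is a random vector $Z$, independent of $r$, with $\|Z\|_\infty\le1/4$, such that every matrix $A$ of rank at most $K$ satisfies*
$$I\big(r;A(r+Z)\big)\le320\,K\delta\log(e/\delta).$$

*Proof.* Put $\delta_k=16^{-k}\delta$ for $k\ge0$. For $k\ge1$ put
$$a_k=2^{-k-2},\qquad\sigma_k^2=\frac{a_k^2}{2\log(1/\delta_k)},\qquad\lambda_k=\frac{\sigma_k^2}{\delta_{k-1}}.$$
Start with $r^{(0)}=r$. Having defined $r^{(k-1)}$, let $\Sigma_{k-1}=\mathbb E[r^{(k-1)}(r^{(k-1)})^T]$. Draw $g^{(k)}\sim\mathcal N(0,\lambda_k\Sigma_{k-1})$ independently of all earlier variables. Obtain $z^{(k)}$ by clipping each entry of $g^{(k)}$ to $[-a_k,a_k]$, and set $r^{(k)}=z^{(k)}-g^{(k)}$.

A scalar $g\sim\mathcal N(0,\sigma^2)$ satisfies
$$\mathbb E(|g|-a)_+^2\le\sigma^2e^{-a^2/(2\sigma^2)},$$
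as follows by using $(a+x)^2\ge a^2+x^2$ in the integral. If $\mathbb E(r_i^{(k-1)})^2\le\delta_{k-1}$, then $g_i^{(k)}$ has variance at most $\sigma_k^2\le1$, and so $\mathbb E(r_i^{(k)})^2\le\delta_k$. By induction this holds for all $k$. In particular, $r^{(k)}\to0$ almost surely.

Let $Z=\sum_{k\ge1}z^{(k)}$, so that $\|Z\|_\infty\le\sum_ka_k=1/4$. With $Y_k=A(r^{(k-1)}+g^{(k)})$, we have
$$\sum_{k=1}^nY_k=A\Big(r+\sum_{k=1}^nz^{(k)}-r^{(n)}\Big)\longrightarrow A(r+Z).$$
Thus $A(r+Z)$ is a function of the sequence $(Y_k)$.

Write $H_k=A\Sigma_{k-1}A^T$. Given $r,g^{(1)},\dots,g^{(k-1)}$, the law of $Y_k$ is $\mathcal N(Ar^{(k-1)},\lambda_kH_k)$. Its mean lies almost surely in the range of $H_k$. Its expected relative entropy from $\mathcal N(0,\lambda_kH_k)$ is therefore $\operatorname{rank}(H_k)/(2\lambda_k)$. Consequently,
$$I(r;Y_k\mid Y_1,\dots,Y_{k-1})\le I(r,g^{(1)},\dots,g^{(k-1)};Y_k)\le\frac K{2\lambda_k}.$$
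Data processing and the chain rule give
$$I\big(r;A(r+Z)\big)\le256K\delta\sum_{k\ge1}4^{-k}\log\frac{16^k}{\delta}=256K\delta\Big(\frac13\log\frac1\delta+\frac49\log16\Big),$$
which is at most $320K\delta\log(e/\delta)$. ∎

### 5.2 Proof of Theorem 1 (Comparison for arbitrary families)

Fix a prior on $\mathcal S$, and let $s$ be drawn from it. For $D\subseteq[N]$, let $e_i(D)$ be the least probability of error in guessing $s_i$ from $s_D$. This quantity is nonincreasing in $D$.

**Lemma 3 (One stage).** *Assume $L(K)\le\varepsilon<1$. Let $0<\delta\le1$ and $\rho>1$, and let $U,D\subseteq[N]$ satisfy $e_i(D)\le\delta$ for all $i\in U$. There is a deterministic set $D'\supseteq D$ such that*
$$|D'\setminus D|\le1281\,\rho K\log(e/\delta),\qquad\frac1N\sum_{i\in U:\ e_i(D')>\delta/\rho}e_i(D')\le20\varepsilon.$$

*Proof.* For $i\in U$, let $\hat s_i$ be an optimal guess from $s_D$, and put $r=(s_U-\hat s_U)/2$. Then $\mathbb Er_i^2=e_i(D)\le\delta$. Take $Z$ from Lemma 2. On $V=[N]\setminus U$, take $u$ from Lemma 1 with $\eta=\varepsilon/2$. With $s,Z,u$ independent, define
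$$f_U=\tfrac12s_U+Z,\qquad f_V=s_V\circ u.$$
This signal belongs to $\mathcal F(\mathcal S)$, has sign vector $s$, and satisfies $|f_i|\ge1/4$ on $U$.

Choose a projection scheme of worst-case risk at most $9\varepsilon/8$. By averaging, we can fix its randomness so that its expected risk on this random signal is at most $9\varepsilon/8$. Regarding its output as a sign vector, we obtain
$$\frac1N\sum_{i\in U}\mathbb P\big(\psi(Af)_i\ne s_i\big)\le\frac92\varepsilon. \tag{3}$$
Set $Y=A_U(r+Z)$. Then
$$Af=\tfrac12A_U\hat s_U+Y+A_V(s_V\circ u).$$
Apply Lemma 1 to $A_V$, conditionally on $(s,Z)$, and replace the last term by $A_B(s_B\circ u_B)$. This increases the left side of (3) by at most $\varepsilon/2$. By averaging again, fix $u$, and hence $B$.

We now have a deterministic set $B$, with $|B|\le K$, and guesses based on $(s_{D\cup B},Y)$ whose error probabilities $\xi_i$ satisfy
$$\frac1N\sum_{i\in U}\xi_i\le5\varepsilon. \tag{4}$$
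Neither fixing step changed the joint law of $s$ and $Z$. Lemma 2 therefore gives
$$I(s;Y)=I(r;Y)\le320K\delta\log(e/\delta).$$

Start with $D'=D\cup B$. While some pixel satisfies $I(s_i;Y\mid s_{D'})>\delta/(4\rho)$, add it to $D'$. This rule depends on the joint distribution and not on observed values. By the chain rule it makes at most $1280\rho K\log(e/\delta)$ additions, which proves the size bound.

For the final $D'$ and $i\in U$, let
$$p=\mathbb P(s_i=1\mid s_{D'}),\qquad p'=\mathbb P(s_i=1\mid s_{D'},Y).$$
Relative entropy dominates squared Hellinger distance, so
$$\begin{aligned}\Big(\sqrt{\min(p,1-p)}-\sqrt{\min(p',1-p')}\Big)^2&\le(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2\\&\le\mathrm{KL}\big(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p)\big).\end{aligned}$$
Using $x^2\le2y^2+2(x-y)^2$ and taking expectations yields
$$e_i(D')\le2\xi_i+2I(s_i;Y\mid s_{D'})\le2\xi_i+\frac{\delta}{2\rho}.$$
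If $e_i(D')>\delta/\rho$, it follows that $e_i(D')\le4\xi_i$. Summing and using (4) proves the lemma. ∎

To prove the theorem, put $\rho=\varepsilon^{-1/J}$, $D_0=\emptyset$ and $U_0=[N]$. For $j=1,\dots,J$, apply Lemma 3 to $U_{j-1}$ and $D_{j-1}$ with $\delta=\rho^{-(j-1)}\ge\varepsilon$. Call the resulting set $D_j$, and let
$$U_j=\{i\in U_{j-1}:e_i(D_j)\le\rho^{-j}\}.$$
Then $|D_J|\le1281J\rho\ell K$. Each set $U_{j-1}\setminus U_j$ contributes at most $20\varepsilon$ to $N^{-1}\sum_ie_i(D_J)$, and $U_J$ contributes at most $\rho^{-J}=\varepsilon$.

Every prior thus admits a deterministic pixel scheme of the stated size with average error at most $21J\varepsilon$. There are finitely many such schemes and finitely many sets. The minimax theorem for finite games now gives (1). ∎

### 5.3 Proof of Theorem 2 (The largest advantage of projections)

For the upper bound, apply Theorem 1 with $J=\lceil3\log(1/\varepsilon)/\log T\rceil$. If $C$ is large, then $J\le\ell$, and the number of tests is at most $1281\ell^2T^{1/3}K\le TK$.

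For the lower bound, first let $\mathcal S$ consist of all subsets of a block of $n\ge2T$ pixels, with $n/N\in[\varepsilon/2,\varepsilon]$. The empty estimate shows that $L(1)\le\varepsilon$. The uniform prior gives $Q(T)\ge(n-T)/(2N)$. Hence
$$\Phi(T,\varepsilon)\ge\varepsilon/8. \tag{5}$$

The main construction has a sequence of regions. In each region the level set is a union of parallel lines, whose slope encodes the level set in all later regions. Pixel tests cannot find any slope. Projections find a slope whenever its lines have enough amplitude to matter for the excess risk.

**Parameters.** Put $\tau=1/\lceil5/\varepsilon\rceil\in[\varepsilon/6,\varepsilon/5]$ and $\rho=\lceil T^3\rceil$. From now on, let $J$ be the largest integer with $2\tau\rho^J\le1$. Then $0\le J\le\ell$ and $J+1\ge c\ell/\log T$. In view of (5), it suffices to assume $J\ge1$ and prove that $\Phi(T,\varepsilon)\ge J\tau/2$.

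Let
$$\delta_j=\rho^{-j},\qquad w_j=\tau\rho^j,\qquad b_j=\lceil10m\delta_j\ell\rceil,\qquad q_j=2^{\,b_{j+1}+\dots+b_{J+1}}.$$
Here $1\le j\le J$, and the formulas for $\delta_j$ and $b_j$ are also used for $j=J+1$. The integer $m$ will be large, and $o(1)$ refers to $m\to\infty$ with $\varepsilon$ and $T$ fixed.

We have $\sum_jw_j\le1$ and $w_j\delta_j=\tau$. Each $q_j$ grows exponentially in $m$, and for large $m$,
$$\log q_j\le Cm\delta_j\ell/\rho. \tag{6}$$

**Sets of intercepts.** For each $j\le J$ there are sets $G_{j,\omega}\subseteq\mathbb F_{q_j}$, indexed by $\omega\in\{0,1\}^{b_j}$, with two properties.

(a) Each has at most $2\delta_jq_j$ elements.

(b) For uniform $\omega$, the membership indicators of any $m$ or fewer distinct points are within total variation distance $o(1)$ of independent $\mathrm{Ber}(\delta_j)$ variables, uniformly in the points.

To construct them, draw the sets independently, including each element with probability $\delta_j$. Replace a set by $\emptyset$ if it violates (a). This changes the law of each set by $o(1)$.

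Let $\Gamma$ be the collection of binary strings of length $m$ with at most $2\delta_jm$ ones. It has probability $1-o(1)$ under the product law. Since $\delta_j\ge2\tau$,
$$\log|\Gamma|\le2m\delta_j\log\frac{e}{2\delta_j}\le3m\delta_j\ell.$$
Fix $m$ distinct points and a subset of $\Gamma$. Consider the fraction of indices $\omega$ whose membership string lies in that subset. By Hoeffding's inequality, it differs from its expectation by more than $1/m$ with probability at most $2\exp(-2^{b_j+1}/m^2)$.

There are at most $q_j^m2^{|\Gamma|}$ choices of points and subset, while $2^{b_j}\ge e^{6m\delta_j\ell}$. For large $m$, the union bound leaves an outcome with no such deviation. This outcome satisfies (b).

**The family.** Region $j$ occupies a fraction $w_j$ of the pixels. Divide it into $q_j^2$ equal cells, indexed by $(x,y)\in\mathbb F_{q_j}^2$. All these fractions are rational, so a suitable $N$ exists. Pixels outside the regions never belong to the level set.

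A member of $\mathcal S$ is specified by strings $\omega_j\in\{0,1\}^{b_j}$, $1\le j\le J+1$. Through a fixed bijection, regard
$$\theta_j=(\omega_{j+1},\dots,\omega_{J+1})$$
as an element of $\mathbb F_{q_j}$. In region $j$, the set consists of the cells satisfying
$$y-\theta_jx\in G_{j,\omega_j}.$$
It has at most $2\tau N$ pixels in each region. The slope $\theta_j$ determines it in all regions after $j$.

**Pixel tests fail in every region.** Choose the $\omega_j$ independently and uniformly. Fix a deterministic scheme with at most $m-1$ tests, and an untested cell in region $j$. Consider this cell together with all tested cells.

Two distinct points of a plane have the same intercept $y-\theta x$ for at most one slope $\theta$. Thus, except with probability $m^2/q_k=o(1)$, the cells under consideration in region $k$ have distinct intercepts for $\theta_k$.

The string $\omega_k$ is independent of $\theta_k$, and $\theta_k$ determines the later regions. Applying (b) conditionally on $\theta_k$, for $k=J,J-1,\dots,1$, shows that the indicators of all these cells are jointly within $o(1)$ of independent Bernoulli variables.

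Every pixel of the untested cell is therefore misclassified with probability at least $\delta_j-o(1)$, uniformly over schemes and cells. For large $m$,
$$Q(m-1)\ge\sum_{j=1}^Jw_j\Big(1-\frac m{q_j^2}\Big)(\delta_j-o(1))\ge\frac{J\tau}2. \tag{7}$$

**The slope of a visible region carries energy.** Fix any $f\in\mathcal F(\mathcal S)$ and parameters describing $S(f)$. Let $\mu_j$ be $N^{-1}$ times the sum of the positive entries of $f$ in region $j$. Then $\mu_j\le2\tau$. Call the region *visible* if $\mu_j\ge\tau/J$.

Let $F_j:\mathbb F_{q_j}^2\to[-1,1]$ give the cell averages of $f$. We use the inner product of the uniform probability measure on the plane, so $\|F_j\|\le1$. Let $P_\theta$ be the orthogonal projection onto the mean-zero functions that are constant on lines of slope $\theta$. Lines of different slopes meet exactly once. These subspaces are therefore mutually orthogonal, and
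$$\sum_\theta\|P_\theta F_j\|^2\le1. \tag{8}$$
Moreover, $\|P_\theta F_j\|^2$ is the variance of the line averages of $F_j$ in direction $\theta$.

Suppose that region $j$ is visible, and put $\beta=|G_{j,\omega_j}|/q_j\in(0,2\delta_j]$. The mean of $F_j$ over the selected lines is $\mu_j/(w_j\beta)\ge\delta_j/(J\beta)$. Its mean over the other lines is nonpositive. The variance between these two groups gives
$$\|P_{\theta_j}F_j\|^2\ge\beta(1-\beta)\Big(\frac{\delta_j}{J\beta}\Big)^2\ge\alpha_j:=\frac{\delta_j}{4J^2}. \tag{9}$$

**Projections list the energetic slopes.** In each region, repeat the following experiment independently $R_j=\lceil50\log(2Jq_j/\tau)\rceil$ times. Assign the slopes independently and uniformly to $\lceil20/\alpha_j\rceil$ buckets. Draw independent standard Gaussian vectors $g_\theta$ in the ranges of the $P_\theta$. For each bucket, measure
$$\sum_{\theta\text{ in the bucket}}\langle g_\theta,F_j\rangle.$$
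This is a linear measurement of $f$. Given the assignment, it is a centered Gaussian whose variance is the sum of $\|P_\theta F_j\|^2$ over the bucket.

A slope receives a vote if the measurement of its bucket has absolute value at least $\sqrt{\alpha_j}/2$. List the slopes that receive more than $R_j/2$ votes.

If $\|P_\theta F_j\|^2\ge\alpha_j$, the probability of a vote is at least $\mathbb P(|\mathcal N(0,1)|\ge1/2)>0.6$. If $\|P_\theta F_j\|^2\le\alpha_j/20$, then (8) bounds the second moment of the measurement by $\alpha_j/10$. The probability of a vote is then at most $0.4$.

By Hoeffding's inequality, outside an event of probability $\sum_jq_je^{-R_j/50}\le\tau/2$, all slopes of the first kind are listed and none of the second kind are. By (8), list $j$ then has at most $20/\alpha_j$ entries. By (9), it contains $\theta_j$ if region $j$ is visible. By (6), for large $m$ the number of measurements is at most
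$$C\sum_{j=1}^J\alpha_j^{-1}\log q_j\le C_1\ell^4m/\rho,$$
where $C_1$ is absolute.

**Selecting an estimate.** For each listed slope in region $j$, form the set that it encodes in the regions after $j$, leaving the set empty elsewhere. Add $\emptyset$ to these candidates.

If $j$ is the first visible region, the candidate from $\theta_j$ has excess risk $\mu_1+\dots+\mu_j\le3\tau$. If no region is visible, $\emptyset$ has excess risk at most $\tau$.

Append $n_0$ rows that read $f$ at independent uniform pixels. They provide estimates of $N^{-1}\sum_{i\in S}f_i$ for every candidate $S$. On the event above, the number of candidates is bounded independently of $m$. Hoeffding's inequality therefore gives an $n_0$, independent of $m$, for which all estimates are accurate to $\tau/2$ with probability at least $1-\tau/2$.

Output the candidate with the largest estimate. Since
$$\mathcal E(S,f)=\frac1N\sum_{i\in S(f)}f_i-\frac1N\sum_{i\in S}f_i,$$
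its excess risk is at most $4\tau$ with probability at least $1-\tau$. The risk never exceeds one, so its expectation is at most $5\tau\le\varepsilon$.

All rows were drawn without seeing any data, and their number satisfies $K\le C_1\ell^4m/\rho+n_0$. Since $\rho\ge T^3$ and $T\ge C\ell^3$, we have $TK\le m-1$ for large $m$. Thus $L(K)\le\varepsilon$, while (7) gives $Q(TK)\ge J\tau/2$. ∎

### 5.4 Proof of Corollary 1 (Projections do not improve exponents)

Put $\varepsilon=c_1K^{-a}(\log K)^{-1-2a}$, with $c_1$ small. Then $\ell\le C_a\log(1/c_1)\log K$. Choose $c_2$, after $c_1$, so that $3500\ell^2K\le m_0$ throughout the stated range. If $L(K)\le\varepsilon$, then (2) gives
$$c_0(3500\ell^2K)^{-a}\le21\ell\varepsilon.$$
This implies $c_0\le C'_a\,c_1\log^{1+2a}(1/c_1)$, which is false for small $c_1$. ∎

### 5.5 Proof of Theorem 3 (Fixed matrices)

Deleting dependent rows and applying an invertible row transformation commute with the construction of $\hat y$. Let $n=\operatorname{rank}A$. Lewis's theorem for $\ell_1$ [10] (see also [4]) states that after these operations one can write
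$$A^{(i)}=w_iv_i,\qquad w_i\ge0,\quad\|v_i\|_2=1,\quad\sum_iw_iv_iv_i^T=I_n.$$
Taking traces gives $\sum_iw_i=n$. Set $\pi_i=w_i/n$.

Let $z=\hat y-As/2$ and $h_i=\langle v_i,z\rangle$, so that $Ah=z$. Each $h_i$ is an average of $m$ independent centered variables, bounded by $n$ and with variance at most $n/4$. Bernstein's inequality gives
$$\mathbb P(|h_i|>1/8)\le2e^{-m/(40n)}.$$
Obtain $h'$ from $h$ by setting to zero the entries with $|h_i|>1/8$, and put $z'=A(h-h')$. Then
$$\mathbb E\|z'\|_2\le\sum_iw_i\,\mathbb E|h_i-h'_i|\le2n^2e^{-m/(40n)}\le\varepsilon/8.$$
Thus $\|z'\|_2\le1/8$ with probability at least $1-\varepsilon$. On this event define
$$f_i=\tfrac12s_i+h'_i+\langle v_i,z'\rangle.$$
We have $Af=\hat y$ and $s_if_i\in[1/4,3/4]$ for all $i$. The synthetic data are therefore exact projections of an admissible signal with level set $S$. Conditional on such a sample, the decoder has expected unweighted error at most $4\varepsilon$. The exceptional event adds at most $\varepsilon$. ∎

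### 5.6 Proof of Theorem 4 (Unweighted losses)

Every pixel scheme is a projection scheme. Conversely, given a projection scheme, draw $(A,\psi)$ and an independent vector $u$ from Lemma 1. Test the at most $K$ pixels of $B=B(A,u)$, and output $\psi(A_B(s\circ u)_B)$.

Since $s\circ u\in\mathcal F(\mathcal S)$, the worst-case risk increases by at most $\eta(\max\lambda-\min\lambda)$. Let $\eta\to0$. ∎

## 6. Relationship with adaptive methods

Sequential measurement is one of the motivations of [8]. Theorem 1 does not extend to it, even if the pixel tests may also be adaptive.

Let $N$ be a power of two, and let $\mathcal S$ consist of the sets $S_a=\{i:\chi_a(i)=1\}$, where the $\chi_a$ are the $N$ Walsh functions. Any two are at distance $1/2$. A deterministic adaptive scheme with at most $\log_2N-1$ tests has at most $N/2$ outputs. Each output is at distance less than $1/4$ from at most one $S_a$. The average error is therefore at least $1/8$, and the same bound follows for randomized schemes.

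Now suppose that $S(f)=S_a$, and put $x_b=N^{-1}\sum_if_i\chi_b(i)$. Then $\|x\|_2\le1$ and $\mathcal E(S_b,f)=(x_a-x_b)/2$. Building on [6], Kunsch and Wnuk [9, Theorem 3.3] show that, for fixed $\varepsilon$, $O_\varepsilon(\log\log N)$ adaptive linear measurements yield $\hat x$ with $\mathbb E\|\hat x-x\|_\infty\le\varepsilon$ whenever $\|x\|_2\le1$. Choosing $b$ to maximize $\hat x_b$ gives expected excess risk at most $\varepsilon$. The ratio between the required numbers of tests and adaptive projections is thus unbounded.

## 7. Conclusion

When only the level set of a bounded signal is structured, nonadaptive projections improve on one-bit pixel tests by at most logarithmic factors in the target risk. Any larger saving in the number of measurements must come from assumptions on the amplitudes or from adaptivity. For oversampling factors $T\ge C\log^3(e/\varepsilon)$, Theorem 2 gives the largest possible advantage up to absolute constants.

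Two questions remain. We have not determined $\Phi(T,\varepsilon)$ for small $T$, in particular for constant $T$. Also, the pixel scheme of Theorem 1 comes from a minimax argument, and we do not know whether it can be made efficient whenever the original decoder is.

## References

[1] G. Benedek and A. Itai, *Learnability with respect to fixed distributions*, Theoret. Comput. Sci., 86 (1991).

[2] M. Charikar, K. Chen, and M. Farach-Colton, *Finding frequent items in data streams*, ICALP, 2002.

[3] A. Chattopadhyay, N. Mande, S. Sanyal, and S. Sherif, *Lifting to parity decision trees via stifling*, ITCS, 2023.

[4] M. B. Cohen and R. Peng, *$\ell_p$ row sampling by Lewis weights*, STOC, 2015.

[5] M. Dolbeault, D. Krieg, and M. Ullrich, *A sharp upper bound for sampling numbers in $L_2$*, Appl. Comput. Harmon. Anal., 63 (2023).

[6] P. Indyk, E. Price, and D. P. Woodruff, *On the power of adaptivity in sparse recovery*, FOCS, 2011.

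[7] D. Krieg and M. Ullrich, *Approximation of functions: Optimal sampling and complexity*, arXiv:2602.02066, 2026.

[8] K. Krishnamurthy, W. U. Bajwa, and R. Willett, *Level set estimation from projection measurements: Performance guarantees and fast computation*, arXiv:1209.3990, 2012.

[9] R. J. Kunsch and M. Wnuk, *Uniform approximation of vectors using adaptive randomized information*, arXiv:2408.01098, 2024.

[10] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math., 63 (1978).

[11] A. Montanari, *Estimating random variables from random sparse observations*, European Trans. Telecommun., 19 (2008).

[12] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987).

[13] A. Parulekar, A. Parulekar, and E. Price, *L1 regression with Lewis weights subsampling*, arXiv:2105.09433, 2021.

[14] E. Price and D. P. Woodruff, *$(1+\epsilon)$-approximate sparse recovery*, FOCS, 2011.

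[15] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, SODA, 2012.

[16] A. Soni and J. Haupt, *Level set estimation from compressive measurements using box constrained total variation regularization*, arXiv:1210.2474, 2012.

[17] R. Willett and R. Nowak, *Minimax optimal level set estimation*, IEEE Trans. Image Process., 16 (2007).

[18] H. Xiao and S. Devadas, *PAC privacy: Automatic privacy measurement and control of data processing*, CRYPTO, 2023.

[19] G. Zhang, *Sharp logarithmic-product bounds for list replicability of sign matrices*, arXiv:2611.10408, 2026.
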